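# A three-quarters law for feasible GLS in panel nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric regression on a common regressor in an $N\times T$ panel with fixed effects and unknown conditional cross-sectional covariance. The errors may have any number of factors, with loadings of Hölder smoothness $\beta\ne3/2$ in the regressor. Infeasible generalized least squares (GLS) is assumed to reduce their variance to order $1/N$. Let the regressor be scalar, put $\gamma=\min(2\beta,3)$, and let the regression have smoothness $s$, with $1<s<\gamma\le2s$. Under mixing, moment and design conditions, the minimax rate for the marginal effect in integrated squared error is that of $\min(N,T^{\gamma/(\gamma+1)})$ independent units, for every $N$. A feasible estimate is asymptotically equivalent to infeasible GLS when $N=o(T^{\gamma/(\gamma+1)})$. The exponent cannot exceed $3/4$, even for Gaussian errors with loadings known to be linear in the regressor. Matching bounds are also given for the regression function itself, and for vector regressors when $\beta<3/2$.

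*JEL classification:* C13, C14, C23

*Keywords:* Panel data; Cross-sectional dependence; Conditional heteroscedasticity; Generalized least squares; Minimax rate

## 1. Introduction

A panel can be far more informative than one time series, but when its units share shocks the gain depends on how they are weighted. In a single equation, or a system of fixed size, optimal weights can be estimated nonparametrically at no first-order cost (Carroll, 1982; Robinson, 1987; Delgado, 1992). Robinson (2012) applied GLS to common trends in panels, and Lee and Robinson (2015) to the model

$$Y_{it}=\lambda_i+m(Z_t)+U_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T.\tag{1}$$

Here the $\lambda_i$ are fixed effects and $Z_t$ is a $q$-dimensional regressor shared by all units. The vector $U_{\cdot t}=(U_{1t},\dots,U_{Nt})'$ has unknown covariance matrix $\Omega(z)=(\omega_{ij}(z))$ given $Z_t=z$. With $\mathbf 1$ a vector of ones, the GLS weights and the variance they achieve are

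$$w^*(z)=\nu(z)\Omega(z)^{-1}\mathbf 1,\qquad \nu(z)=\{\mathbf 1'\Omega(z)^{-1}\mathbf 1\}^{-1}.$$

Equal weights can leave a variance of order one when $\nu$ is of order $1/N$, so weighting affects the rate of convergence.

Lee and Robinson (2015) justified feasible GLS for $N$ fixed or growing slowly. Work on larger systems has mostly relied on structure. Bai et al. (2021) used banding and thresholding; Chen and Leng (2016) estimated sparse conditional covariance matrices; Avarucci and Zaffaroni (2019) and Chang et al. (2026) studied GLS and minimum variance weights with a fixed number of factors; Pelger and Xiong (2022) let the loadings of a fixed number of factors depend on a state. For unstructured but constant $\Omega$ and independent Gaussian data, weights based on the sample covariance matrix inflate the variance by about $(1-N/T)^{-1}$ (Reed et al., 1974), so $N=o(T)$ suffices.

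We ask how many units can be put to use when $\Omega$ varies with $z$, with neither sparsity nor a bound on the number of factors. One might expect the answer to approach $T$ as $\Omega$ becomes smoother. It stops at $T^{3/4}$.

For example, let $q=1$, let $m$ have two bounded derivatives, and let the loadings have smoothness above $3/2$. Under the conditions of Section 2, which include geometric mixing and $\nu=O(1/N)$, the minimax integrated mean squared error (IMSE) for $dm/dz$ has exact order

$$\{T\min(N,T^{3/4})\}^{-2/5}.$$

When $N=T$ this is $T^{-7/10}$, against $T^{-4/5}$ for infeasible GLS. The lower bound applies to all estimates and needs only loadings linear in $z$. The upper bound rests on a polynomial approximation theorem for $w^*$ whose constants are free of the dimension and condition number of $\Omega$.

We emphasize the marginal effect $\nabla m$ because it is identified without normalizing the $\lambda_i$. For $m$ itself, the fixed effects add a term $T^{-1}$ to the minimax IMSE. In the example above, that term dominates before $N$ reaches $T^{3/4}$.

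Section 2 lists the conditions. Section 3 approximates and estimates the GLS weights, and Section 4 constructs feasible regression estimates. Section 5 gives lower bounds, optimal rates, and a version that assumes smoothness only of the $\omega_{ij}$. The theorems are proved in Appendix A, using lemmas in Appendix B, of which Lemma 2 contains the main new argument.

## 2. Regularity conditions

Put $\mathcal Z=[-1,1]^q$ and $\mathcal Z_0=[-1/2,1/2]^q$. We write $|\cdot|$ for Euclidean norm and $\|\cdot\|_F$ for Frobenius (Hilbert–Schmidt) norm. The symbol $\|\cdot\|$ is the spectral norm of a matrix or the $L^2(\mathcal Z_0)$ norm of a function. The Hölder norm of order $s$ bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, of exponent $s-\lceil s\rceil+1$, of the highest ones. For vector functions it is computed with Euclidean norm. Fix $K\geq 1$.

**Assumption 1.** $(Z_t,U_{\cdot t})$ is strictly stationary and absolutely regular, with $j$th coefficient at most $Ke^{-j/K}$. $Z_t$ takes values in $\mathcal Z$, with density between $1/K$ and $K$. For $j\ne0$, $(Z_t,Z_{t+j})$ has density at most $K$.

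**Assumption 2.** $E(U_{\cdot t}|Z_t)=0$, and $E\{(v'U_{\cdot t})^8|Z_t\}\le K\{v'\Omega(Z_t)v\}^4$ for all $v\in\mathbb R^N$.

**Assumption 3.** $\Omega(z)=\sigma^2I+B(z)B(z)'$, where $1/K\le\sigma^2\le K$. The matrix $B$ has any finite number of columns, and each row has Hölder norm of order $\beta$ at most $K$, where $0<\beta\ne3/2$.

$B$ may have more columns than rows, so it can describe heteroscedastic and weakly dependent idiosyncratic errors as well as strong factors.

**Assumption 4.** $\nu(z)\le K/N$ on $\mathcal Z$.

This says that infeasible GLS achieves the order of precision of $N$ independent units. It holds, for suitable $K$, if the angle between $\mathbf 1$ and the column space of $B(z)$ is bounded away from zero.

**Assumption 5.** $m$ has Hölder norm of order $s$ at most $K$ on $\mathcal Z$, $\max_i|\lambda_i|\le K$, and $\sum_i\lambda_i=0$.

Define

$$\gamma=\min(2\beta,3),\qquad \kappa=\frac{\gamma}{\gamma+q},\qquad N_*=\min(N,T^\kappa).$$

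Positive constants $c,C$ depend only on $K$, $q$, the smoothness indices and fixed tuning constants. Statements involving $T$ hold for all $T$ beyond such a constant, uniformly in $N\ge1$. The estimates below are tuned using these same quantities.

## 3. Approximation and estimation of the GLS weights

A *weight function* is a map $w:\mathcal Z\to\mathbb R^N$ with $\mathbf 1'w\equiv1$. Its excess variance is

$$\mathcal E(w)=E(w'\Omega w-\nu)(Z_t)=E\{(w-w^*)'\Omega(w-w^*)\}(Z_t),$$

where $w$ is held fixed in the expectation. Let $\mu$ be the product arcsine distribution on $\mathcal Z$, and put

$$\delta_n=n^{-\gamma}+(n^{-\gamma}/N)^{1/2}.$$

Unless stated otherwise, "degree $n$" means degree at most $n$ in each variable.

**Theorem 1.** *Under Assumptions 3 and 4, for each $n\ge1$ there is a polynomial weight function $w_n$ of degree $n$ with*

$$\int(w_n'\Omega w_n-\nu)\,d\mu\le C\delta_n,\qquad\int|w_n|^2d\mu\le C/N.$$

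For smooth loadings, degree slightly above $N^{1/3}$ therefore suffices for efficiency, although $w^*$ can change appreciably over distances of order $N^{-1/2}$. The proof compares a block Toeplitz operator with a finite section. Comparisons in the tradition of Baxter (1962), such as Inoue and Yang (2023), concern a fixed symbol, whereas here its size and condition number diverge. The index $3/2$ is also critical for composition in Sobolev spaces (Bourdaud and Meyer, 1991), though we do not use that theory.

To estimate the weights, put $b=\lceil\log^2T\rceil$ and $T_0=\lfloor(T-b)/2\rfloor$. Call the first $T_0$ periods and the last $T_0$ periods the two *halves*. In one half select $P=\lfloor T_0/(2b)\rfloor$ blocks $\mathcal B_1,\dots,\mathcal B_P$ of $b$ consecutive periods, separated by gaps of length $b$.

Let $\psi$ be the vector of product Chebyshev polynomials of degree $n$, orthonormal under $\mu$. With $\bar Y_t=\mathbf 1'Y_{\cdot t}/N$, set

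$$X_t=Y_{\cdot t}-\bar Y_t\mathbf 1,\qquad x_t=\psi(Z_t)\otimes(1,N^{-1/2}X_t')'.$$

We regress $\bar Y_t$ on $x_t$. Each coefficient vector $\alpha$ determines a weight function $w_\alpha$ and a scalar function $g_\alpha$, both polynomials of degree $n$, through

$$\rho_t(\alpha):=\bar Y_t-\alpha'x_t=w_\alpha(Z_t)'Y_{\cdot t}-g_\alpha(Z_t).$$

Start at $\alpha_1=0$, and let $\alpha_{j+1}$ be the projection on the ball $|\alpha|\le C_0$ of

$$\alpha_j+\frac{\epsilon}{C_1T^{1-\kappa}}\sum_{t\in\mathcal B_j}\rho_t(\alpha_j)x_t,\qquad \epsilon=\tfrac12(N_*/T^\kappa)^{1/2}.$$

Here $C_0$ and $C_1$ are sufficiently large constants. Define $\hat w_n=w_{\bar\alpha}$, where $\bar\alpha=P^{-1}\sum_{j\le P}\alpha_j$. This is a blocked form of gradient descent, and our analysis adapts that of Cesa-Bianchi et al. (1996).

**Theorem 2.** *Under Assumptions 1–5, if $\gamma\le2s$ and $1\le n\le T^{1/(\gamma+q)}$, then $E\,\mathcal E(\hat w_n)\le C\delta_n$.*

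## 4. Feasible GLS estimation

We use sample splitting, as in Bickel (1982). Weights are estimated on one half and smoothing is done on the other. Each of the three estimates defined below is then averaged over the two assignments of the halves.

For integer $1/h$, divide $\mathcal Z_0$ into cubes $A$ with side $h$ and centres $z_A$. Let $p_A(z)$ list the monomials of total degree at most $D$ in $(z-z_A)/h$, multiplied by $1(z\in A)$, where $D\ge s$ is fixed. For a series $y_t$, let $S_h(y)$ be the piecewise polynomial fitted by least squares on the smoothing half.

By Assumption 1, $G_A=(T_0h^q)^{-1}\sum_tp_A(Z_t)p_A(Z_t)'$ has mean at least $2c_0I$ for a constant $c_0>0$. We set the fit to zero on $A$ unless $G_A\succeq c_0I$. Gradients are taken cube by cube, and $v'Y$ denotes the series $v(Z_t)'Y_{\cdot t}$.

Take $1/a=\lceil(TN_*)^{1/(2s+q)}\rceil$. The infeasible GLS estimate, which knows both $\Omega$ and $\lambda=(\lambda_1,\dots,\lambda_N)'$, is

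$$\tilde m=S_a\big(w^{*\prime}(Y-\lambda)\big).$$

Let $L$ be the largest integer with $2^{L\gamma}\le\min(N\log T,T^\kappa)$. Put $\hat w_{(0)}=\mathbf 1/N$ and $\hat w_{(l)}=\hat w_{2^l}$ for $1\le l\le L$. With $\hat\lambda$ the average of $X_t$ over the half used for the weights, we estimate $m$ by

$$\hat m=S_a\big(\hat w_{(L)}'(Y-\hat\lambda)\big).$$

For the gradient we need a finer correction, because rapidly varying weights turn the fixed effects into a rapidly varying function $\hat w_{(L)}(z)'\lambda$. Put $v_l=\hat w_{(l)}-\hat w_{(l-1)}$. As $\mathbf 1'v_l=0$, the series $v_l'Y$ does not involve $m$, and for large $l$ it has little noise. Telescoping as in multilevel Monte Carlo (Giles, 2008), we estimate $\nabla m$ by

$$\hat g=\nabla S_a(\hat w_{(L)}'Y)-\sum_{l=1}^L\nabla S_{h_l}(v_l'Y).$$

For this estimate we require $s<\gamma$ and take

$$h_l=\frac{2^{-l}}{\lceil T^\iota\rceil},\qquad\iota=\frac{\gamma-s}{2(\gamma+q)(2s+q)},\qquad D\ge3/\iota.$$

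These choices are made for ease of proof. For $r=0,1$ define

$$R_r=(TN_*)^{-2(s-r)/(2s+q)},\qquad e_{NT}=\max(1/\log T,\ N_*/T^\kappa)^{1/2}.$$

**Theorem 3.** *Let Assumptions 1–5 hold, with $\gamma\le2s$.*

*(i) If $1<s<\gamma$, then*
$$E\|\hat g-\nabla\tilde m\|^2\le Ce_{NT}R_1,\qquad E\|\hat g-\nabla m\|^2\le CR_1.$$

*(ii) Without further restriction on $s$,*
$$E\|\hat m-\tilde m\|^2\le C(e_{NT}R_0+T^{-1}),\qquad E\|\hat m-m\|^2\le C(R_0+T^{-1}).$$

If $N=o(T^\kappa)$ then $e_{NT}\to0$. The mean squared distance between $\hat g$ and infeasible GLS is then of smaller order than $(NT)^{-2(s-1)/(2s+q)}$, the optimal rate of Stone (1982) for $NT$ independent observations. This is the sense in which the two estimates are asymptotically equivalent.

## 5. Lower bounds and optimal rates

Write $\nabla^0m=m$ and $\nabla^1m=\nabla m$. Let $\mathcal R_r$ be the infimum, over all estimates of $\nabla^rm$, of the supremum of the IMSE on $\mathcal Z_0$ over all models satisfying Assumptions 1–5.

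**Theorem 4.** *Let $r\in\{0,1\}$, $s>r$, and let $K$ be sufficiently large. Then*

$$\mathcal R_r\ge c\big\{T\min(N,\ T^{2\beta/(2\beta+q)},\ T^{3/4})\big\}^{-2(s-r)/(2s+q)}.$$

*This holds even if it is known that $\lambda=0$, that $Z_t$ is uniform, and that the data are serially independent with conditionally Gaussian errors. With $T^{2\beta/(2\beta+q)}$ omitted, it holds if $B(z)$ is also known to have the form $B_0+z_1B_1$. In addition, $\mathcal R_0\ge c/T$ when $N\ge2$.*

The exponent $3/4$ arises as follows. We link $k$ groups of units by a cross-sectional moving average with a coefficient linear in $z_1$. The weights that remove a common shock then turn to a new direction whenever $z_1$ moves by about $1/k$. Each direction can conceal $k^3$ unknown loadings without violating Assumption 4, and ignorance of them leaves variance of order $k^{-3}$. The resulting $k^4$ parameters cannot be learned when $T$ is a small multiple of $k^4$.

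Theorems 3 and 4 together give the main result.

**Corollary 1.** *Let $K$ be sufficiently large and $\gamma\le2s$, and suppose that $q=1$ or $\beta<3/2$. Uniformly in $N$,*

$$\mathcal R_1\asymp\{T\min(N,T^\kappa)\}^{-2(s-1)/(2s+q)}\qquad\text{if }1<s<\gamma,$$

$$\mathcal R_0\asymp T^{-1}+\{T\min(N,T^\kappa)\}^{-2s/(2s+q)}\qquad\text{if }N\ge2.$$

*In the first case, the rate $(NT)^{-2(s-1)/(2s+q)}$ is attainable if and only if $N=O(T^\kappa)$.*

By contrast, Lemma 3 shows that infeasible GLS, with $N$ replacing $N_*$ in $a$, attains that rate whenever $N\le T^{\theta}$ for some fixed $\theta<2s/q$. Since $2s/q>\kappa$, and the lower bound holds with $\lambda$ known, the loss is due to ignorance of $\Omega$.

The exponent $3/4$ does not depend on placing the smoothness condition on the loadings.

**Theorem 5.** *Let $q=1$. Replace Assumption 3 by the conditions that $\Omega(z)\succeq I/K$ and that every $\omega_{ij}$ has Hölder norm of order $p$ at most $K$. Then Theorems 1–3 hold with*

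$$\gamma=\frac{3p}{p+3},\qquad\kappa=\frac{3p}{4p+3}.$$

*Theorem 4 holds with $T^{2\beta/(2\beta+q)}$ omitted.*

The critical exponent for this class thus lies between $3p/(4p+3)$ and $3/4$, and tends to $3/4$ as $p\to\infty$. Its exact value for finite $p$ remains open. So do the exact rates under Assumption 3 when $q\ge2$ and $\beta>3/2$, at the excluded value $\beta=3/2$, and for the gradient when $s\ge\gamma$.

## Appendix A. Proofs of theorems

Notation introduced within a proof is local to it, and $\dagger$ denotes the adjoint. We use repeatedly that $\omega_{ii}\le C$, so that $\|\Omega\|\le\operatorname{tr}\Omega\le CN$.

Since $|\psi|^2\le(2n+1)^q\le CT$ for the degrees considered, every $w_\alpha$ with $|\alpha|\le C_0$ satisfies

$$\int|w_\alpha|^2d\mu\le C/N,\qquad\sup_z|w_\alpha|^2\le CT/N.\tag{A.1}$$

Consider at most $T$ stretches of data separated by at least $b$ periods. Their joint law is within $TKe^{-b/K}$, in total variation, of the product of their laws (Yu, 1994). This is smaller than any power of $1/T$. By (A.1) and Assumption 2, the losses in Theorems 2 and 3 have second moments bounded by a fixed power of $T$ under both laws. By the Cauchy–Schwarz inequality we may therefore treat the blocks, and the two halves, as independent, at a cost $O(T^{-3})$.

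### Proof of Theorem 1

For $n<3$ take $w_n=\mathbf 1/N$. It then suffices to find, for each $n\ge1$, a polynomial of degree $3n$ obeying the stated bounds.

Substitute $z_i=\cos\vartheta_i$, so that $\mu$ becomes the uniform distribution on the torus. Let $B_u$, $u\in\mathbb Z^q$, be the Fourier coefficients of $B$. Jackson's approximation theorem holds for vector functions with dimension-free constants, because the approximants are convolutions. Applying it to each row and using Parseval's identity,

$$\sum_{|u|_\infty\ge j}\|B_u\|_F^2\le CNj^{-2\beta},\qquad j\ge1.$$

In Lemma 2 take $\pi_j=j^{-\tau}$, and sum over dyadic ranges of $|u|_\infty$ to bound the quantities $A$ and $\Sigma$ defined there.

- If $\beta>3/2$, choose $1<\tau<\beta-1/2$. Then $A\le C$ and $\Sigma\le CN$.
- If $\beta<3/2$, choose $\max(0,\beta-1/2)<\tau<1$. Then $A\le Cn^{1-\tau}$ and $\Sigma\le CNn^{1+2\tau-2\beta}$.

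In either case

$$A^2\Sigma/n^3\le CNn^{-\gamma}.\tag{A.2}$$

With $\ell=Nn^{-\gamma}$, the matrix $\Omega_+=(\sigma^2+\ell)I+BB^\dagger$ satisfies

$$\Omega\preceq\Omega_+\preceq\Omega+3\ell I.\tag{A.3}$$

As $|w^*|^2\le\nu/\sigma^2$, its GLS variance $\nu_+$ is at most $\nu(1+3\ell/\sigma^2)$. Hence $\nu_+\le\nu+Cn^{-\gamma}$ and $\nu_+/(\sigma^2+\ell)\le C/N$. Lemma 2, applied to $\Omega_+$, gives a trigonometric polynomial $w$ of degree $3n$ with $\mathbf 1'w\equiv1$ and

$$\Big(\int w^\dagger\Omega_+w\Big)^{1/2}\le\Big(\int\nu\Big)^{1/2}+Cn^{-\gamma/2}.$$

The first bound follows from $\Omega\preceq\Omega_+$, and the second from $(\sigma^2+\ell)I\preceq\Omega_+$.

Finally take the real part of $w$ and average over sign changes of the $\vartheta_i$. Since $\Omega$ is real and even in each $\vartheta_i$, convexity preserves both bounds. The result is an algebraic polynomial in $z$ of degree $3n$. ∎

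### Proof of Theorem 2

Put $H=T^{1-\kappa}$, so that $n^q\le H$. Define

$$\mathcal L(\alpha)=E\rho_t(\alpha)^2=E\nu(Z_t)+\mathcal E(w_\alpha)+E(m+w_\alpha'\lambda-g_\alpha)^2(Z_t).\tag{A.4}$$

Let $m_n$ be a polynomial of degree $n$ within $Cn^{-s}$ of $m$. Let $\alpha^\circ$ collect the Chebyshev coefficients of $m_n+w_n'\lambda$ and of $N^{1/2}(\mathbf 1/N-w_n)$, so that $w_{\alpha^\circ}=w_n$. Theorem 1 gives $|\alpha^\circ|\le C_0$ for large enough $C_0$. The law of $Z_t$ is at most $C\mu$ and $2s\ge\gamma$, so

$$\mathcal L(\alpha^\circ)\le E\nu(Z_t)+C\delta_n.\tag{A.5}$$

For fixed $\alpha$ put $\zeta_t=|\rho_t(\alpha)|(1+|X_t|^2/N)^{1/2}$. Assumptions 2 and 5 give

$$E(\rho_t^8|Z_t)\le CE(\rho_t^2|Z_t)^4,\qquad E\{(|X_t|^2/N)^4|Z_t\}\le C,$$

whence $E(\zeta_t^4|Z_t)^{1/2}\le CE(\rho_t^2|Z_t)$.

Write $k_{tu}=\psi(Z_t)'\psi(Z_u)$. Then $k_{tt}\le CH$. For $u\ne t$, the bounded conditional density and orthonormality give $E(k_{tu}^2|Z_t)\le Ck_{tt}\le CH$. By the conditional Cauchy–Schwarz inequality,

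$$E\Big|\sum_{t\in\mathcal B_j}\rho_tx_t\Big|^2\le\sum_{t,u\in\mathcal B_j}E\zeta_t^2|k_{tu}|\le Cb(H+bH^{1/2})\mathcal L(\alpha)\le C_1bH\mathcal L(\alpha).$$

Also $2\rho_t(\alpha)x_t'(\alpha-\alpha^\circ)\le\rho_t(\alpha^\circ)^2-\rho_t(\alpha)^2$. Projection does not increase distance from $\alpha^\circ$, and $\alpha_j$ is independent of block $j$. With $\eta=\epsilon/(C_1H)$ it follows that

$$E|\alpha_{j+1}-\alpha^\circ|^2\le E|\alpha_j-\alpha^\circ|^2+\eta b\{\mathcal L(\alpha^\circ)-(1-\epsilon)E\mathcal L(\alpha_j)\}.$$

Sum over $j$, and use convexity of $\mathcal L$, $bP\ge cT$ and $\epsilon\le1/2$, to get

$$E\mathcal L(\bar\alpha)\le(1+2\epsilon)\{\mathcal L(\alpha^\circ)+CT^{-\kappa}/\epsilon\}.$$

By (A.4), (A.5) and Assumption 4,

$$E\,\mathcal E(\hat w_n)\le C(\delta_n+\epsilon/N+T^{-\kappa}/\epsilon).$$

The last two terms are at most $C\{T^{-\kappa}+(T^{-\kappa}/N)^{1/2}\}$, and $T^{-\kappa}\le n^{-\gamma}$. ∎

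### Proof of Theorem 3

It suffices to treat one assignment of the halves. We apply Lemma 3 conditionally on the half used for the weights. Since $\kappa q<\gamma\le2s$, we have $Ta^q\ge T^c$. Moreover

$$ba^{q/2}\le C,\qquad(Ta^{q+2r})^{-1}\asymp N_*R_r,\qquad N_*\delta_{2^L}\le Ce_{NT},\qquad R_r\ge T^{-2}.$$

For $r<s$, Lemma 3(a),(b) and Assumption 4 give $E\|\nabla^r(\tilde m-m)\|^2\le CR_r$. Only the comparisons with $\tilde m$ therefore need proof. Lemma 3(a) and Theorem 2 give

$$E\big\|\nabla^rS_a\big((\hat w_{(L)}-w^*)'U\big)\big\|^2\le Ce_{NT}R_r.\tag{A.6}$$

*Part (i).* Put $\varphi_l=v_l'\lambda$ and $\varphi=\hat w_{(L)}'\lambda=\sum_l\varphi_l$. Then

$$\begin{aligned}\hat g-\nabla\tilde m={}&\nabla S_a\big((\hat w_{(L)}-w^*)'U\big)-\sum_l\nabla S_{h_l}(v_l'U)\\&+\nabla(S_a\varphi-\varphi)-\sum_l\nabla(S_{h_l}\varphi_l-\varphi_l).\end{aligned}\tag{A.7}$$

The first term is covered by (A.6). For the others, note that

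$$2^La\le(\log T)N_*^{1/\gamma}(TN_*)^{-1/(2s+q)}\le T^{-4\iota}\log T,$$

because the middle expression increases with $N_*\le T^\kappa$. Hence $a/h_L\le T^{-2\iota}$, and Lemma 3 applies to every $h_l$.

Theorem 2 and $\mathcal E(\hat w_{(0)})\le C$ give

$$E(v_l'\Omega v_l)(Z_t)\le2E\,\mathcal E(\hat w_{(l)})+2E\,\mathcal E(\hat w_{(l-1)})\le C(2^{-l\gamma}+N^{-1}).$$

As $\gamma\le3\le q+2$, the quantity $h_l^{-q-2}(2^{-l\gamma}+N^{-1})$ is largest at $l=L$, where it is at most $Ch_L^{-q-2}/N_*$. By Lemma 3(a), the second term of (A.7) has expected squared norm at most

$$CL^2\{b(a/h_L)^{q+2}R_1+T^{-3}\}\le Ce_{NT}R_1.$$

The polynomial $\varphi_l$ has degree $2^l$ and, by (A.1), is bounded by $CT^{1/2}$ on $\mathcal Z$. By Bernstein's inequality for polynomials, its Hölder norm of order $D+1$ on $\mathcal Z_0$ is at most $CT^{1/2}2^{l(D+1)}$. Lemma 3(b) gives

$$E\|\nabla(S_{h_l}\varphi_l-\varphi_l)\|^2\le CT4^lT^{-2\iota D}\le CT^{-3}.$$

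The same bound holds for $\varphi$, since $a\le h_L$. This proves (i).

*Part (ii).* Apart from the term in (A.6), $\hat m-\tilde m$ equals $S_a(\hat w_{(L)}'(\lambda-\hat\lambda))$. By Lemma 3(c) and (A.1), this has expected squared norm at most $CE|\hat\lambda-\lambda|^2/N$. The covariance inequality for mixing sequences bounds the variance of the time average of each $U_{it}$ by $C/T$. Hence $E|\hat\lambda-\lambda|^2\le CN/T$. ∎

### Proof of Theorem 4

Take $\lambda=0$ and $\sigma^2=1$, with $Z_t$ independent and uniform. Below, $\xi_t$, $\eta_t$ and $\varepsilon_t$ are standard normal vectors, independent of each other, over time and of the regressors.

We use the following fact (Davidson and Szarek, 2001).

**(G)** If $j\le d$, all singular values of a $j\times d$ standard normal matrix lie within $\sqrt j+x$ of $\sqrt d$, with probability at least $1-2e^{-x^2/2}$.

*Step 1: reduction.* Suppose that, for some number $d$, a prior on the loadings has two properties.

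1. Assumptions 3 and 4 fail with prior probability zero, or with probability smaller than any power of $1/(Td)$.
2. On an event of probability at least $3/4$ determined by $(Z_t,\xi_t)_{t\le T}$, the following holds for all $m$ and $g$. Given these variables, and with the loadings integrated out, the Kullback–Leibler divergence between the laws of the data under $m+g$ and $m$ is at most $Cd\sum_tg(Z_t)^2$.

Put $1/h=\lceil(Td)^{1/(2s+q)}\rceil$. In each cube $A$ of side $h$ in $\mathcal Z_0$ place a bump $c_1h^s\phi((z-z_A)/h)$, where $\phi\ne0$ is smooth and supported in the interior of $\mathcal Z_0$. Let $m$ range over the sums of subsets of these bumps.

For small $c_1$, Assumption 5 holds. By Pinsker's inequality, two such functions differing in one bump give laws at total variation distance at most $1/4+Cc_1\le1/2$. Assouad's lemma (Tsybakov, 2009, Chapter 2) bounds the Bayes risk below by $ch^{2(s-r)}$.

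Estimates can be projected on a fixed $L^2$ ball containing every admissible $\nabla^rm$, so the loss may be taken bounded. Property 1 then allows inadmissible loadings to be discarded. Thus

$$\mathcal R_r\ge c(Td)^{-2(s-r)/(2s+q)}.\tag{A.8}$$

The choice $B=0$ gives (A.8) with $d=N$. It remains to obtain (A.8) with $d\asymp T^{3/4}$ and with $d\asymp T^{2\beta/(2\beta+q)}$. In each case we may assume $N\ge4d$, since otherwise the bound from $B=0$ suffices.

*Step 2: linear loadings.* Take $k=\lceil C_2T^{1/4}\rceil$ and $d=k^3$, as in Lemma 4. Choose $N$-vectors $e_1,\dots,e_k,f_1,\dots,f_d$ with disjoint supports. Each $e_l$ has $\lfloor N/(4k)\rfloor$ entries equal to $1$, as many equal to $-1$, and zeros elsewhere. The $f_i$ are defined likewise with $\lfloor N/(4d)\rfloor$. Then $|e_l|^2\ge N/(4k)$ and $|f_i|^2\ge N/(4d)$.

Suppress $t$. Let $\xi\in\mathbb R^d$ and $\eta=(\eta_0,\dots,\eta_{k-1})'$, and put $\eta_k=\eta_{k+1}=0$. Define

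$$\zeta_l=\eta_{l-1}-z_1\eta_l+\eta_{l+1}+\theta_l'\xi,\qquad l=1,\dots,k,$$

$$U=\frac{\eta_0}{k}\mathbf 1+\sum_l\zeta_le_l+\sum_i\xi_if_i+\varepsilon.\tag{A.9}$$

The loadings have the form $B_0+z_1B_1$. Under the prior, the matrix $\Theta$ with rows $\theta_l'$ has independent $N(0,k/d^2)$ entries. By (G), $\|\Theta\|^2\le9k/d$ except with probability $2e^{-d/2}$. On that event Assumption 3 holds.

Write $z_1=2\cos\vartheta$, with $\pi/3\le\vartheta\le2\pi/3$. The recurrence $y_l=\eta_{l-1}-z_1\eta_l+\eta_{l+1}$, $1\le l\le k$, has the unique solution

$$\eta_j=\sum_{l>j}\frac{\sin((l-j)\vartheta)}{\sin\vartheta}\,y_l.\tag{A.10}$$

Thus $\eta_0/k=v'(\zeta-\Theta\xi)$, where $v_l=\sin(l\vartheta)/(k\sin\vartheta)$ and $|v|^2\le4/(3k)$. The weights

$$w=\frac{\mathbf 1}{N}-\sum_lv_l\frac{e_l}{|e_l|^2}+\sum_i(\Theta'v)_i\frac{f_i}{|f_i|^2}$$

sum to one and give $w'U=w'\varepsilon$. Hence

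$$N\nu\le1+4k|v|^2+4d|\Theta'v|^2<55,$$

which establishes property 1.

For property 2, work on the event of Lemma 4; the density of $\vartheta_t$ is $\sin\vartheta\le1$. Given $g$, Lemma 4(b) supplies $\Delta_1,\dots,\Delta_k$ with

$$\sum_l\sin(l\vartheta_t)\Delta_l'\xi_t=-k\sin(\vartheta_t)g(Z_t),\qquad\sum_l|\Delta_l|^2\le\frac{Ck}{d}\sum_tg(Z_t)^2.$$

Shift $\theta_l$ by $\Delta_l$, and shift $\eta_{jt}$ by

$$\delta_{jt}=-\sum_{l>j}\frac{\sin((l-j)\vartheta_t)}{\sin\vartheta_t}\Delta_l'\xi_t.$$

By (A.10), every $\zeta_{lt}$ is unchanged, while $\eta_{0t}/k$ increases by $g(Z_t)$. The shift therefore has exactly the effect on the data of replacing $m$ by $m+g$.

We have $|\delta_{jt}|\le C|\sum_{l>j}e^{\mathrm il\vartheta_t}\Delta_l'\xi_t|$, so Lemma 4(a) gives $\sum_{j,t}\delta_{jt}^2\le Ck^2d\sum_l|\Delta_l|^2$. The divergence between the laws of the data is at most that between the laws of the latent normal variables. The latter is

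$$\frac{d^2}{2k}\sum_l|\Delta_l|^2+\frac12\sum_{j,t}\delta_{jt}^2\le C(d+k^3)\sum_tg(Z_t)^2.$$

As $d=k^3$, property 2 holds.

*Step 3: rough loadings.* Now take $k=\lceil C_3T^{1/(2\beta+q)}\rceil$ and $d=\lceil k^{2\beta}\rceil$, and construct $f_1,\dots,f_d$ as before. Divide $\mathcal Z$ into $k^q$ equal cubes $A$, and let $A^+$ be concentric with $A$ with three times the side. Take smooth $\phi_A$ equal to one on $A$ and zero off $A^+$, with $j$th derivatives $O(k^j)$. Set

$$U=\{\theta(z)'\xi\}\mathbf 1+\sum_i\xi_if_i+\varepsilon,\qquad\theta(z)=\sum_A\phi_A(z)\theta_A,$$

where the $\theta_A$ are independent $N(0,I_d/d^2)$ under the prior.

Except with probability $Ck^qe^{-cd}$, all $|\theta_A|\le2d^{-1/2}$. The Hölder norm of $\theta$ is then at most $Ck^\beta d^{-1/2}\le C$. The weights $\mathbf 1/N-\sum_i\theta_i(z)f_i/|f_i|^2$ show that $N\nu\le1+4d|\theta(z)|^2\le C$. This is property 1.

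For large $C_3$, each $A^+$ contains at most $d/32$ of the $Z_t$ in expectation. With probability tending to one, each contains at most $d/16$, and by (G) the corresponding $\xi_t$ have Gram matrix at least $(d/4)I$. We can then choose $\Delta_A$ with

$$\Delta_A'\xi_t=g(Z_t)1(Z_t\in A)\quad\text{for all }Z_t\in A^+,\qquad|\Delta_A|^2\le\frac4d\sum_{Z_t\in A}g(Z_t)^2.$$

Shifting each $\theta_A$ by $\Delta_A$ has the effect of adding $g$ to $m$. The divergence is at most $d^2\sum_A|\Delta_A|^2/2\le2d\sum_tg(Z_t)^2$, which is property 2.

*Step 4: the level.* Let $B$ be the single constant column $v$ indicating the first $\lfloor N/2\rfloor$ units. Then $\nu\le2/N$, and $\bar v=\mathbf 1'v/N\ge1/3$. The hypotheses $(m,\lambda)=(0,0)$ and $(m,\lambda)=T^{-1/2}(\bar v,v-\bar v\mathbf 1)$ differ by a shift of $T^{-1/2}$ in the factor, so their divergence is at most $1/2$. The two-point bound gives $\mathcal R_0\ge c/T$. ∎

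### Proof of Theorem 5

In (A.9) the $\omega_{ij}$ are quadratic in $z_1$ with bounded coefficients, and in the other models needed they are constant. The lower bounds therefore carry over. The proofs of Theorems 2 and 3 use Assumption 3 only through Theorem 1, $\omega_{ii}\le C$ and $\gamma\le3$. It remains to prove Theorem 1.

Put $\sigma^2=1/K$, $z=\cos\vartheta$, $J=\lceil n^{\gamma/p}\rceil$ and $\ell=C_4Nn^{-\gamma}$. For large $C_4$, Jackson's theorem gives a real symmetric trigonometric polynomial $\Omega_J$ of degree $J$ with $\|\Omega-\Omega_J\|_F\le\ell/2$. Then $F=\Omega_J-\sigma^2I+\ell I$ is positive definite.

By the matrix Fejér–Riesz theorem (Rosenblum, 1968), $F=BB^\dagger$, where $B=\sum_{u=0}^JB_ue^{\mathrm iu\vartheta}$ is square and $\det\sum_uB_u\zeta^u\ne0$ for $|\zeta|\le1$. The matrix $\Omega_+=(\sigma^2+\ell)I+BB^\dagger=\Omega_J+2\ell I$ satisfies (A.3).

Let $x_i\ge-1/2$ and $y_i\ge0$ be the ordered eigenvalues of $(\Omega_J-\sigma^2I)/\ell$ and $(\Omega-\sigma^2I)/\ell$. The Hoffman–Wielandt inequality gives $\sum_i(x_i-y_i)^2\le1/4$. Also

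$$x_i-\log(1+x_i)\le\min(|x_i|,x_i^2)\le2y_i+4(x_i-y_i)^2.$$

The mean value property of harmonic functions gives $\log\det(B_0B_0^\dagger)=\int\log\det F$. Applying $\operatorname{tr}S\ge N+\log\det S$ to $S=B_0B_0^\dagger/\ell$,

$$\sum_{u\ge1}\|B_u\|_F^2=\int\operatorname{tr}F-\operatorname{tr}B_0B_0^\dagger\le\ell\int\sum_i\{x_i-\log(1+x_i)\}\le CN.$$

In Lemma 2 take $\pi_j=\min(1,J^2/j^2)$. Then $A\le2J$ and $\Sigma\le CJN$. Since $J^3/n^3\le Cn^{-\gamma}$, (A.2) holds, and the rest of the proof of Theorem 1 applies. ∎

## Appendix B. Lemmas

**Lemma 1.** *Let $X$ be a finite square matrix with $X=A_j^\dagger F_jC_j$ for $j=1,\dots,n$, where the $F_j$ are Hilbert–Schmidt operators. If $\sum_jA_j^\dagger A_j\preceq aI$ and $\sum_jC_j^\dagger C_j\preceq aI$, then*

$$\|X\|_F^2\le\frac{a^2}{n^3}\sum_j\|F_j\|_F^2.$$

**Proof.** Write $s_i$ for singular values in decreasing order. Let $P$ and $Q$ consist of the first $k$ left and right singular vectors of $X$. Horn's inequality states that $\prod_{i\le k}s_i$ is submultiplicative (Simon, 2005, Chapter 1). Together with the inequality of arithmetic and geometric means, it gives

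$$\prod_{i\le k}s_i(X)=|\det P^\dagger XQ|\le\Big(\frac{\|A_jP\|_F^2}{k}\cdot\frac{\|C_jQ\|_F^2}{k}\Big)^{k/2}\prod_{i\le k}s_i(F_j).$$

Each of the two fractions has arithmetic mean at most $a/n$ over $j$. Taking geometric means over $j$ yields

$$\prod_{i\le k}s_i(X)\le\prod_{i\le k}t_i,\qquad t_i=\frac an\prod_js_i(F_j)^{1/n},$$

for every $k$. Weak log-majorization implies $\sum_is_i(X)^2\le\sum_it_i^2$. Finally $t_i^2\le a^2n^{-3}\sum_js_i(F_j)^2$. ∎

In the next lemma, integrals are over the $q$-torus with uniform probability, and $|u|$ is the maximum norm of $u\in\mathbb Z^q$.

**Lemma 2.** *Let $\Omega=\sigma^2I+BB^\dagger$, where $\sigma>0$ and $B$ is a continuous complex matrix function with Fourier coefficients $B_u$. Put $\nu=(\mathbf 1'\Omega^{-1}\mathbf 1)^{-1}$ and $\bar\nu=\sup\nu$. For $\pi_1\ge\dots\ge\pi_n>0$ define*

$$A=\sum_{j=1}^n\pi_j,\qquad\Sigma=\sum_{u\ne0}\frac{|u|\wedge n}{\pi_{|u|\wedge n}^2}\|B_u\|_F^2.$$

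*There is a trigonometric polynomial $w$ of degree $3n$ with $\mathbf 1'w\equiv1$ and*

$$\Big(\int w^\dagger\Omega w\Big)^{1/2}\le\Big(\int\nu\Big)^{1/2}+C\Big(\frac{\bar\nu A^2\Sigma}{\sigma^2n^3}\Big)^{1/2},$$

*where $C$ depends only on $q$.*

**Proof.** Regard matrix functions as multiplication operators on $L^2$. Let $\Pi_j$ project on frequencies $|u|\le j$, and let $\mathcal M$ be the space of scalar trigonometric polynomials of degree $n$.

For $\phi\in\mathcal M$, let $W\phi$ minimize $\int w^\dagger\Omega w$ among polynomials of degree $2n$ with $\mathbf 1'w=\phi$. Let $W_0\phi=\phi\nu\Omega^{-1}\mathbf 1$ be the unrestricted minimizer. Both maps are linear. The operators $Q=W^\dagger\Omega W$ and $Q_0=W_0^\dagger\Omega W_0$ on $\mathcal M$ are positive definite. Since $Q_0$ is the compression of multiplication by $\nu$,

$$\|Q_0\|\le\bar\nu,\qquad\operatorname{tr}Q_0=(2n+1)^q\int\nu.$$

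*A commutator identity.* Fix $n\le j<2n$. The function $\Pi_jW_0\phi-W\phi$ has degree $2n$ and its coordinates sum to zero. It is therefore $\Omega$-orthogonal to the range of $W$, so $W^\dagger\Omega\Pi_jW_0=Q$. Also $\Omega W_0\phi=\phi\nu\mathbf 1$ and $\mathbf 1'\Pi_jW\phi=\phi$ for all $\phi\in\mathcal M$, so $W^\dagger\Pi_j\Omega W_0=Q_0$. Writing $[\cdot,\cdot]$ for a commutator,

$$Q-Q_0=W^\dagger[\Omega,\Pi_j]W_0.$$

Define

$$\Gamma=\begin{pmatrix}\sigma I\\B^\dagger\end{pmatrix},\qquad H=\begin{pmatrix}0&B\\B^\dagger&0\end{pmatrix}.$$

Then $\Gamma^\dagger\Gamma=\Omega$, so $V=\Gamma WQ^{-1/2}$ and $V_0=\Gamma W_0Q_0^{-1/2}$ are isometries. Moreover

$$\Gamma^\dagger[H,\Pi_j]\Gamma=\sigma[B,\Pi_j]B^\dagger+\sigma B[B^\dagger,\Pi_j]=\sigma[\Omega,\Pi_j].$$

Consequently

$$X:=\sigma Q^{-1/2}(Q-Q_0)Q_0^{-1/2}=V^\dagger[H,\Pi_j]V_0,\qquad n\le j<2n.\tag{B.1}$$

The left side does not depend on $j$, while the commutator is concentrated near frequencies of norm $j$. Lemma 1 is designed to exploit this.

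*Bounding $X$.* Put $d_j(x)=|x|-j$ if $|x|>j$, and $d_j(x)=j+1-|x|$ otherwise. Let $\Lambda_j$ multiply the Fourier coefficient at $x$ by $\pi_{d_j(x)\wedge n}^{1/2}$. For fixed $x$, the values $d_j(x)$ are distinct positive integers within each of the two cases. Hence $\sum_{j=n}^{2n-1}\Lambda_j^2\preceq2AI$.

Let $F_j=\Lambda_j^{-1}[H,\Pi_j]\Lambda_j^{-1}$. Its block at frequencies $(x,y)$ vanishes unless exactly one of $|x|,|y|$ is at most $j$. In that case $d_j(x)$ and $d_j(y)$ are both at most $|u|$, where $u=x-y$. The squared Frobenius norm of the block is then at most

$$\big(\|B_u\|_F^2+\|B_{-u}\|_F^2\big)\big/\pi_{|u|\wedge n}^2.$$

For given $u$, the number of such pairs is the size of the symmetric difference between a lattice cube of side $2j+1$ and its translate by $u$. This is at most $Cn^{q-1}(|u|\wedge n)$. Thus $\|F_j\|_F^2\le Cn^{q-1}\Sigma$.

By (B.1), $X=(\Lambda_jV)^\dagger F_j(\Lambda_jV_0)$ for $n$ values of $j$. Lemma 1 gives

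$$\|X\|_F^2\le Cn^{q-3}A^2\Sigma.$$

*Conclusion.* We have

$$\operatorname{tr}Q-\operatorname{tr}Q_0=\sigma^{-1}\operatorname{tr}(Q^{1/2}XQ_0^{1/2})\le\sigma^{-1}(\bar\nu\operatorname{tr}Q)^{1/2}\|X\|_F.$$

It follows that

$$(\operatorname{tr}Q)^{1/2}\le(\operatorname{tr}Q_0)^{1/2}+\sigma^{-1}\bar\nu^{1/2}\|X\|_F.$$

Some character $\phi=e^{\mathrm iu'\vartheta}$ in $\mathcal M$ has $\langle\phi,Q\phi\rangle\le(2n+1)^{-q}\operatorname{tr}Q$. Take $w=\bar\phi\,W\phi$. ∎

**Lemma 3.** *Let Assumptions 1 and 2 hold, $Th^q\ge T^c$ and $r\in\{0,1\}$. Let $v$ and $\varphi$ be nonrandom functions, and write $S_h\varphi$ for the fit to the series $\varphi(Z_t)$.*

*(a) If $\sup v'\Omega v\le CT$, then*
$$E\|\nabla^rS_h(v'U)\|^2\le\frac{C(1+bh^{q/2})}{Th^{q+2r}}E(v'\Omega v)(Z_t)+CT^{-3}.$$

*(b) If $\varphi$ has Hölder norm $M$ of order $\varsigma\in(r,D+1]$ on $\mathcal Z_0$, then*
$$E\|\nabla^r(S_h\varphi-\varphi)\|^2\le CM^2h^{2(\varsigma-r)}.$$

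*(c) $E\|S_h\varphi\|^2\le CE\varphi(Z_t)^2$.*

**Proof.** (a) Put $y_t=v(Z_t)'U_{\cdot t}$ and $k_{tu}=\sum_Ap_A(Z_t)'p_A(Z_u)$. Since $\|G_A^{-1}\|\le1/c_0$ wherever the fit is nonzero,

$$\|\nabla^rS_h(y)\|^2\le\frac{C}{T^2h^{q+2r}}\sum_{t,u}y_ty_uk_{tu}.$$

The variable $k_{tu}$ is bounded, and it vanishes unless $Z_t$ and $Z_u$ share a cube. Each diagonal term has mean at most $CEy_t^2$.

For $t\ne u$, we have $E(k_{tu}^2|Z_t)\le Ch^q$ and $E(y_t^4|Z_t)^{1/2}\le CE(y_t^2|Z_t)$. Using $2|y_ty_u|\le y_t^2+y_u^2$ gives $E|y_ty_uk_{tu}|\le Ch^{q/2}Ey_t^2$. We use this for $|t-u|\le b$.

For $|t-u|>b$, note that $y_tp_A(Z_t)$ has mean zero. The covariance inequality for mixing sequences bounds the total contribution of these terms by a fixed power of $T$ times $e^{-b/(2K)}$.

(b) Split the periods into residue classes modulo $b$, and couple each class with an independent sequence. The entries of $p_Ap_A'$ are bounded and have variance at most $Ch^q$. Bernstein's exponential inequality shows that $\|G_A-EG_A\|\le c_0$ for all $A$, except with probability smaller than any power of $1/T$.

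On this event, least squares reproduces the Taylor polynomial of $\varphi$ on each cube, and each cube contains at most $CTh^q$ observations. The Taylor remainder, and hence the coefficient vector fitted to it, is $O(Mh^\varsigma)$. Their contributions to the $r$th derivative are $O(Mh^{\varsigma-r})$. Off the event, the error is at most $M$ times a fixed power of $T$.

(c) Where the fit is nonzero, $G_A\succeq c_0I$. Therefore

$$\int_A(S_h\varphi)^2\le\frac CT\sum_{Z_t\in A}(S_h\varphi)(Z_t)^2\le\frac CT\sum_{Z_t\in A}\varphi(Z_t)^2.$$

Sum over $A$ and take expectations. ∎

**Lemma 4.** *Let $k=\lceil C_2T^{1/4}\rceil$ and $d=k^3$. For $t\le T$, let $\vartheta_t\in[\pi/3,2\pi/3]$ have density at most one and let $\xi_t\sim N(0,I_d)$, all independent. If $C_2$ is sufficiently large, both of the following hold with probability tending to one.*

*(a) For all $\Delta_1,\dots,\Delta_k\in\mathbb R^d$,*
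$$\sum_t\Big|\sum_le^{\mathrm il\vartheta_t}\Delta_l'\xi_t\Big|^2\le Ckd\sum_l|\Delta_l|^2.$$

*(b) For every $y\in\mathbb R^T$ there are $\Delta_1,\dots,\Delta_k\in\mathbb R^d$ such that*
$$\sum_l\sin(l\vartheta_t)\Delta_l'\xi_t=y_t\quad\text{for all }t,\qquad\sum_l|\Delta_l|^2\le\frac{C|y|^2}{kd}.$$

**Proof.** Divide the range of $\vartheta_t$ into $k$ equal intervals. With probability tending to one, each contains at most $2T/k\le2d/C_2^4$ observations. Partition the matrix $M=(\xi_t'\xi_u/d)_{t,u}-I$ into blocks $M_{ij}$ according to these intervals. Fix $\epsilon>0$. For large $C_2$, fact (G) applied to each pair of intervals gives $\max_{i,j}\|M_{ij}\|\le\epsilon$ with probability tending to one.

For a fixed smooth, even, compactly supported $\tau\ge0$, put

$$\chi(x)=k^{-1}\sum_{l\in\mathbb Z}\tau(l/k)e^{\mathrm ilx}.$$

Poisson summation gives

$$|\chi^{(j)}(x)|\le Ck^j\{1+k\operatorname{dist}(x,2\pi\mathbb Z)\}^{-2},\qquad j\le2.$$

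Let $G(x,y)$ be either $\chi(x-y)$ or $\chi(x-y)-\chi(x+y)$. On the product of intervals $i$ and $j$, apply the fundamental theorem of calculus in each variable. This expresses $G$ as a signed mixture of functions $1(x\ge x')1(y\ge y')$, with total mass at most $C(1+|i-j|)^{-2}$.

Entrywise multiplication by such a function selects a submatrix of $M_{ij}$. The $(i,j)$ block of $(G(\vartheta_t,\vartheta_u)M_{tu})_{t,u}$ therefore has norm at most $C\epsilon(1+|i-j|)^{-2}$. Summing along rows of blocks bounds the norm of the whole matrix by $C\epsilon$. Since $G(\vartheta_t,\vartheta_t)\to\int\tau$ uniformly,

$$\Big\|\big(G(\vartheta_t,\vartheta_u)\,\xi_t'\xi_u/d\big)_{t,u}-\Big(\int\tau\Big)I\Big\|\le C\epsilon+o(1).\tag{B.2}$$

For (a), use the first kernel with $\tau\ge1$ on $[-1,1]$. The $T\times T$ Gram matrix of the map in (a) is $\sum_{l=1}^k(e^{\mathrm il(\vartheta_t-\vartheta_u)}\xi_t'\xi_u)_{t,u}$. Matrices of this form are nonnegative definite for every integer $l$. The sum is therefore dominated by $kd$ times the kernel matrix in (B.2), which proves (a).

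For (b), use the second kernel with $0\le\tau\le1$ supported in $[-1,1]$ and $\int\tau>0$. Then

$$G(x,y)=\frac4k\sum_{l=1}^k\tau(l/k)\sin(lx)\sin(ly).$$

The Gram matrix of the map in (b) thus dominates $kd/4$ times the kernel matrix in (B.2). For small $\epsilon$ it is at least $ckdI$, and the minimum norm solution has the stated bound. ∎

## References

Avarucci, M., Zaffaroni, P., 2019. Robust nearly-efficient estimation of large panels with factor structures. arXiv:1902.11181.

Bai, J., Choi, S.H., Liao, Y., 2021. Feasible generalized least squares for panel data with cross-sectional and serial correlations. Empirical Economics 60, 309–326.

Baxter, G., 1962. An asymptotic result for the finite predictor. Mathematica Scandinavica 10, 137–144.

Bickel, P.J., 1982. On adaptive estimation. Annals of Statistics 10, 647–671.

Bourdaud, G., Meyer, Y., 1991. Fonctions qui opèrent sur les espaces de Sobolev. Journal of Functional Analysis 97, 351–360.

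Carroll, R.J., 1982. Adapting for heteroscedasticity in linear models. Annals of Statistics 10, 1224–1233.

Cesa-Bianchi, N., Long, P.M., Warmuth, M.K., 1996. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. IEEE Transactions on Neural Networks 7, 604–619.

Chang, J., Ding, Y., Shi, Z., Zhang, B., 2026. Zero variance portfolio. arXiv:2602.19462.

Chen, Z., Leng, C., 2016. Dynamic covariance models. Journal of the American Statistical Association 111, 1196–1207.

Davidson, K.R., Szarek, S.J., 2001. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. 1. North-Holland, pp. 317–366.

Delgado, M.A., 1992. Semiparametric generalized least squares in the multivariate nonlinear regression model. Econometric Theory 8, 203–222.

Giles, M.B., 2008. Multilevel Monte Carlo path simulation. Operations Research 56, 607–617.

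Inoue, A., Yang, J., 2023. Local approximations of inverse block Toeplitz matrices and Baxter-type theorems for long-memory processes. arXiv:2304.00470.

Lee, J., Robinson, P.M., 2015. Panel nonparametric regression with fixed effects. Journal of Econometrics 188, 346–362.

Pelger, M., Xiong, R., 2022. State-varying factor models of large dimensions. Journal of Business & Economic Statistics 40, 1315–1333.

Reed, I.S., Mallett, J.D., Brennan, L.E., 1974. Rapid convergence rate in adaptive arrays. IEEE Transactions on Aerospace and Electronic Systems 10, 853–863.

Robinson, P.M., 1987. Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. Econometrica 55, 875–891.

Robinson, P.M., 2012. Nonparametric trending regression with cross-sectional dependence. Journal of Econometrics 169, 4–14.

Rosenblum, M., 1968. Vectorial Toeplitz operators and the Fejér–Riesz theorem. Journal of Mathematical Analysis and Applications 23, 139–147.

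Simon, B., 2005. Trace Ideals and Their Applications, 2nd ed. American Mathematical Society.

Stone, C.J., 1982. Optimal global rates of convergence for nonparametric regression. Annals of Statistics 10, 1040–1053.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer.

Yu, B., 1994. Rates of convergence for empirical processes of stationary mixing sequences. Annals of Probability 22, 94–116.
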